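# Two-Sided Bounds on the Variance of Stable Target Fields at Every Reference Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The stable target field (STF) of Xu, Tong and Jaakkola (2023) reduces the noise in diffusion model training by averaging conditional scores over a reference batch of size $n$. Existing guarantees on its $1/n$ variance decay are asymptotic, and the original bound can be infinite even for Gaussian data. We determine the trace-of-covariance of the STF target within a factor of $4$, for every data distribution, dimension, noise level and batch size. The answer is the squared error of the single-sample target, averaged with weight $w/(w+n-1)$, where $w$ is the ratio of the posterior to the data distribution. The factor $4$ cannot be replaced by $2.86$. An explicit second-order bound also gives the exact $1/n$ coefficient with no integrability assumption. The main new tool is a correlation inequality for Gaussian noise. As consequences, we obtain a divergence bound with no dimension factor and no remainder, and we show that a batch of size $n$ never reduces the variance by more than a factor of $3n$.

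## 1 Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021; Karras et al., 2022) learn the score of a noised data distribution by regression. In denoising score-matching (**DSM**; Vincent, 2011), the regression target comes from one clean example and can be very noisy. The *stable target field* (**STF**) of Xu et al. (2023) replaces it with a weighted average over $n$ examples. The basic theoretical question is how much variance this removes.

The main theorem of Xu et al. bounds the remaining variance $V_{\rm STF}$ by $C/(n-1)+O(1/n^2)$. Here $C$ involves the dimension and an $f$-divergence, and the remainder is not quantified. The strongest later result we know is due to Yang et al. (2026). They obtain a first-order expansion with remainder $o(1/n)$, assuming that the rescaled squared errors of the estimator are uniformly integrable. Neither result determines the variance at a given $n$. This matters in high dimension, where the $1/n$ regime may begin only at exponentially large batch sizes.

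We give a formula that is accurate at every $n$. Let $w$ be the ratio of the posterior to the data distribution at the clean example, and let $r$ be the error of the DSM target. We prove, with no assumption on the data, that

$$
\mathbb E\left[\frac{w}{w+n-1}\|r\|^2\right]\;\le\;V_{\rm STF}\;\le\;4\,\mathbb E\left[\frac{w}{w+n-1}\|r\|^2\right].
$$

At a fixed noisy input, the upper bound is false with any constant. It becomes true after averaging over the input, and the proof uses the Gaussian form of the noise.

We make four contributions. **(1)** We bound the variance at each noisy input, and prove a Gaussian correlation inequality that controls the average of the error terms (Section 4). **(2)** We deduce the two-sided bound and a second-order refinement with leading constant one (Section 5.1). **(3)** We obtain unconditional asymptotics, a dimension-free divergence bound, and a universal limit on variance reduction (Sections 5.2 and 5.3). **(4)** We evaluate the bounds for Gaussian and two-mode data, which locates the useful batch sizes and shows that the factor $4$ is close to optimal (Section 6).

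## 2 Background on stable target fields

Let $p_0$ be any probability distribution on $\mathbb R^d$. Fix a time $t$ with $0<\sigma_t<\infty$, and write $y$ for the noisy sample $x(t)$. The transition kernel is $p_{t|0}(y|x)=\mathcal N(y;x,\sigma_t^2\mathbf I)$, and $p_t$ is the density of $y$. Appendix A covers other parameterizations. All derivatives are taken in $y$.

For $n\ge2$, draw $x_1,\dots,x_n$ independently from $p_0$, and draw $y\sim p_{t|0}(\cdot|x_1)$. The STF target and its average trace-of-covariance are

$$
T=\sum_{k=1}^n\frac{p_{t|0}(y|x_k)}{\sum_jp_{t|0}(y|x_j)}\nabla\log p_{t|0}(y|x_k),\qquad V_{\rm STF}=\mathbb E\big[\operatorname{Tr}\operatorname{Cov}(T\mid y)\big].
$$

The case $n=1$ defines $V_{\rm DSM}$. Theorem 2 of Xu et al. (2023) states that

$$
V_{\rm STF}\le\frac1{n-1}\left(V_{\rm DSM}+\frac{\sqrt3\,d}{\sigma_t^2}\sqrt{\mathbb E\,D_f\big(p_0\,\|\,p_{0|t}(\cdot|y)\big)}\right)+O\!\left(\frac1{n^2}\right),\tag{1}
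$$

where $f(u)=(1/u-1)^2$ for $u<3/2$ and $f(u)=8u/27-1/3$ otherwise.

## 3 Understanding the weight of the source example

Unless stated otherwise, expectations are over $x\sim p_0$ and $y\sim p_{t|0}(\cdot|x)$. Define the *likelihood ratio* and the *DSM residual* by

$$
w=\frac{p_{t|0}(y|x)}{p_t(y)},\qquad r=\nabla\log p_{t|0}(y|x)-\nabla\log p_t(y)=\frac{x-\mathbb E[x|y]}{\sigma_t^2}.
$$

The posterior has density $w$ with respect to $p_0$. Also $\mathbb E[r|y]=0$ and $V_{\rm DSM}=\mathbb E\|r\|^2\le d/\sigma_t^2$. Since $f(u)\ge(1/u-1)^2$, the expected divergence in (1) is at least $\mathbb E(w-1)^2$.

The example that generated $y$ enters $T$ with unnormalized weight $w$. Each of the other $n-1$ examples has mean weight one. Replacing their weights by this mean gives the *nominal share* of the source example, $\beta$, and two associated averages:

$$
\beta=\beta(w)=\frac{w}{w+n-1},\qquad A_k=\mathbb E\big[\beta^k\|r\|^2\big]\quad(k=1,2).
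$$

These satisfy $A_2\le A_1\le V_{\rm DSM}$, so they are always finite. The actual share can be much larger than $\beta$, because the weights can be heavy-tailed and their sum far below its mean. Our analysis therefore uses no concentration of that sum.

## 4 Treating variance as an average over pairs

We first condition on $y$. Set

$$
V(y)=\operatorname{Tr}\operatorname{Cov}(T|y),\quad v(y)=\mathbb E\big[\|r\|^2\,\big|\,y\big],\quad a(y)=\mathbb E\big[\beta\|r\|^2\,\big|\,y\big],\quad b(y)=\mathbb E[\beta|y].
$$

Let $x'$ be a second posterior sample, independent of $x$ given $y$, with associated values $w',r',\beta'$. Let $W_1,W_2,\dots$ be the likelihood ratios at $y$ of independent samples from $p_0$. They are positive and have mean one.

**Lemma 1.** *For every $y$, we have $\mathbb E[T|y]=\nabla\log p_t(y)$ and*

$$
V(y)=\tfrac12\,\mathbb E\big[\|r-r'\|^2K(w+w')\,\big|\,y\big],\qquad K(u)=1-\mathbb E\,\frac{n-1}{u+W_1+\dots+W_{n-2}}.
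$$

Both statements are known in equivalent forms (see Section 7), and Appendix B.1 gives a short derivation. A second-order estimate of $K$ leads to the following bounds, proved in Appendix B.2.

**Lemma 2.** *For every $y$, we have $b\ge1/n$ and*

$$
a\;\le\;V(y)\;\le\;a+\min\{\,bv,\;3ab+3b^2v\,\}.
$$

The term $bv$ multiplies the share of one posterior sample by the squared residual of another. It can be much larger than $a$ when large residuals carry small weights. The next lemma shows that this cannot happen on average.

**Lemma 3 (Gaussian correlation inequality).** *Let $\psi:(0,\infty)\to\mathbb R$ be nondecreasing and $C^1$, with $\psi(u)$ and $u\psi'(u)$ bounded. Then*

$$
\mathbb E\big[(\psi(w)+2w\psi'(w))\|r\|^2\big]-\mathbb E[\psi(w)\,v]=\frac2{\sigma_t^2}\,\mathbb E\operatorname{Cov}\big(\psi(w),\log w\,\big|\,y\big)\;\ge\;0.
$$

The proof is in Appendix B.3. It combines integration by parts with the fact that, given $y$, $\log w$ is an affine function of the squared conditional score.

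## 5 Analysis

We now state the finite-batch bound (Section 5.1) and derive its consequences for large batches (Section 5.2). We then give bounds that separate the weights from the residuals (Section 5.3).

### 5.1 Trace of covariance

**Theorem 1.** *For every $p_0$, $d$, $0<\sigma_t<\infty$ and $n\ge2$,*

$$
A_1\;\le\;V_{\rm STF}\;\le\;\min\{\,4A_1,\;A_1+22A_2\,\}.
$$

The proof is in Appendix B.4. Because the bound is two-sided, no valid upper bound improves on it by more than a factor of $4$, for any distribution or batch size.

The theorem covers all three phases described by Xu et al. In the far field, $w\approx1$ and $A_1\approx V_{\rm DSM}/n$. In the near field, $A_1$ is small whenever $V_{\rm DSM}$ is, however large the divergence in (1) becomes. In the intermediate phase, the theorem identifies which part of the variance survives. Up to constants, residuals with $w\gg n$ contribute in full, and those with $w\ll n$ are discounted by $w/n$.

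### 5.2 Asymptotic behavior

Write $M_k=\mathbb E[w^k\|r\|^2]\in[0,\infty]$.

**Theorem 2.** *For every $p_0$ and $0<\sigma_t<\infty$:*

1. *$\lim_{n\to\infty}nV_{\rm STF}=M_1$, whether $M_1$ is finite or infinite.*
2. *If $M_2<\infty$, then for all $n\ge2$,*
$$\left|V_{\rm STF}-\frac{M_1}{n-1}\right|\le\frac{22M_2}{(n-1)^2}.$$
3. *For $0<\alpha<1$, $V_{\rm STF}=O(n^{-\alpha})$ if and only if $\mathbb E[\|r\|^2\mathbf 1_{w>u}]=O(u^{-\alpha})$ as $u\to\infty$.*
4. *$M_1\le V_{\rm DSM}+\sigma_t^{-2}\sqrt{d^2+8d}\,\sqrt{\mathbb E(w-1)^2}$.*

The proof is in Appendix B.5. Part 1 removes the uniform integrability hypothesis of Yang et al. (2026, Theorem 3.3). Part 2 makes the remainder explicit, and part 3 characterizes the slower polynomial rates.

Part 4 compares the exact coefficient with the one in (1). We have $d^2+8d<3d^2$ for $d\ge5$. In those dimensions, parts 1 and 4 imply (1), with no remainder once $n$ is large enough.

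### 5.3 Dimension-free bounds

**Theorem 3.** *For every $p_0$, $d$, $0<\sigma_t<\infty$ and $n\ge2$,*

$$
\frac{V_{\rm DSM}}{3n}\;\le\;V_{\rm STF}\;\le\;\frac{16}{\sigma_t^2}\,\mathbb E\left[\frac{w\log w}{w+n-1}\right].
$$

The proof is in Appendix B.6. Like the divergence in (1), the expectation on the right depends only on the law of $w$. The bound has no dimension factor and no remainder. It is finite, and tends to zero with $n$, as soon as the mutual information $\mathbb E\log w$ is finite. This holds for all data with a finite second moment. In contrast, (1) is finite only if $\mathbb Ew^2<\infty$.

## 6 Examples

### 6.1 Effects of the reference batch size for Gaussian data

Let $p_0$ be Gaussian with covariance $\Sigma\ne0$, whose eigenvalues are $\lambda_j$. Put

$$
\rho_j=\sqrt{\frac{\lambda_j}{\lambda_j+\sigma_t^2}},\qquad I_t=\tfrac12\log\det(\mathbf I+\Sigma/\sigma_t^2).
$$

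**Proposition 1.** *The variable $\log w$ has the law of $I_t+\frac12\sum_j\rho_j(P_j^2-Q_j^2)$, where the $P_j,Q_j$ are independent standard normals. For all $n\ge2$,*

$$
\tfrac12\,\mathbb E\beta\le\frac{V_{\rm STF}}{V_{\rm DSM}}\le2\,\mathbb E\beta,\qquad\text{and}\qquad\lim_{n\to\infty}\frac{nV_{\rm STF}}{V_{\rm DSM}}=e^{2I_t}.
$$

*Let $h=\log(n-1)-I_t\neq0$ and $\epsilon=e^{-|h|/2}+24I_t/h^2$. The ratio $V_{\rm STF}/V_{\rm DSM}$ is at most $2\epsilon$ if $h>0$, and at least $1-\epsilon$ if $h<0$.*

The proof is in Appendix C.1. STF passes from almost no reduction to almost complete reduction in a window $\log n=I_t\pm O(1+\sqrt{I_t})$. The law of $w$ also shows that $\mathbb Ew^2=\infty$ once some $\rho_j\ge1/2$. Hence the right side of (1) is infinite whenever $\sigma_t^2\le3\max_j\lambda_j$.

### 6.2 Sharpness for two modes

**Proposition 2.** *Consider distributions supported on two points of $\mathbb R$, with $\sigma_t=1$. Over these distributions and all $n\ge2$,*

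$$
\sup\frac{V_{\rm STF}}{A_1}>2.86,\qquad\inf\frac{nV_{\rm STF}}{V_{\rm DSM}}\le\frac12.
$$

*For each such distribution and each $n$, we also have $\sup_yV(y)/a(y)=\infty$.*

The proof is in Appendix C.2. The best constant in place of $4$ in Theorem 1 therefore exceeds $2.86$, and the best constant in place of $3$ in Theorem 3 is at least $2$. The constant $1$ in the lower bound of Theorem 1 is optimal, since $V_{\rm STF}/A_1\to1$ whenever $0<M_1<\infty$.

## 7 Related work

**Variance reduction for diffusion targets.** Xu et al. (2023) introduced STF and stated (1). Yang et al. (2026) is the closest later work. They extend the construction to flow matching and prove exact unbiasedness when the perturbed example is chosen uniformly from the batch. By exchangeability, that choice gives the same law of $(y,T)$ as STF, so we claim no novelty for unbiasedness. Niedoba et al. (2024) and De Bortoli et al. (2024) study other estimators, based on nearest neighbors and on a known clean score, respectively.

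**Importance sampling.** Given $y$, STF is the Rao–Blackwellized output of one stationary step of iterated sampling importance resampling (i-SIR). Its unbiasedness in that setting underlies Cardoso et al. (2022). Andrieu et al. (2018) bound the i-SIR kernel for bounded weights, and our first-order estimate of $K$ is the Jensen argument from that literature. Laitinen and Vihola (2025) study the dependence on the number of proposals. The pair form of the kernel, and its positivity by a Laplace transform, appear in arXiv:2612.35556 (Propositions A.5 and A.6). Our lower bound uses the same device. For ordinary self-normalized importance sampling, Agapiou et al. (2017) give error bounds under moment conditions, and Chatterjee and Diaconis (2018) relate the necessary sample size to relative entropy.

**Estimation in Gaussian noise.** Gaussian integration by parts and derivative formulas for the posterior mean are standard tools (Guo et al., 2005; Dytso et al., 2021). The threshold in Proposition 1 is a finite-size form of the known transition in the estimation error of random codebooks (Merhav et al., 2010). Theorem 3 uses a Hellinger-affinity argument familiar from density estimation (Zhang, 2006). To our knowledge, Lemma 3, the second-order bound in Lemma 2, and the resulting characterization in Theorem 1 are new.

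## 8 Conclusion

One expectation over a clean example and its noisy version determines the variance of STF within a factor of $4$, and gives its exact $1/n$ coefficient. The result holds for all data distributions under Gaussian noise and independent reference samples. The optimal constant in the upper bound remains open. It would also be useful to have an analogous formula for reference batches selected near the source example.

# Appendix

## A The bounds for common parameterizations

The VE and EDM kernels have the form used in Section 2. For VP, or any kernel $\mathcal N(\alpha_tx,\sigma_t^2\mathbf I)$ with $\alpha_t\ne0$, apply the results to the law of $\alpha_tx$.

The targets for noise prediction, data prediction and flow matching along such a path are each a scalar multiple of the conditional score, plus a function of $y$. Thus $V_{\rm STF}$, $V_{\rm DSM}$, $A_k$ and $M_k$ are all multiplied by the square of that scalar, and Theorem 1 holds unchanged.

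## B Proofs

Write $\sigma=\sigma_t$ and $c=n-1$. For fixed $y$, the Gaussian factor makes $w$ bounded and gives the posterior moments of all orders. It also justifies differentiating posterior moments in $y$.

### B.1 Proof of Lemma 1

Fix $y$. Let $w_i,r_i$ be the values at $x_i$, let $S=\sum_iw_i$, and let $\mathbb E_0$ denote expectation under $p_0^n$. Then

$$
T-\nabla\log p_t(y)=\frac{\sum_iw_ir_i}{S}.
$$

Given $y$, the batch has density $w_1$ with respect to $p_0^n$. Any symmetric function $H$ of the batch therefore satisfies $\mathbb E[H|y]=\mathbb E_0[w_1H]=\mathbb E_0[SH]/n$. Since $\mathbb E_0[w_ir_i]=\mathbb E[r|y]=0$, the target is unbiased, and

$$
V(y)=\frac1n\,\mathbb E_0\frac{\|\sum_iw_ir_i\|^2}{S}.\tag{2}
$$

Now use the algebraic identity

$$
\sum_iw_i\|r_i\|^2-\frac{\|\sum_iw_ir_i\|^2}{S}=\sum_{i<j}\frac{w_iw_j}{S}\|r_i-r_j\|^2.
$$

Under $\mathbb E_0$, the factor $w_iw_j$ turns $x_i,x_j$ into independent posterior samples. Hence

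$$
v-V(y)=\frac1n\mathbb E_0\sum_{i<j}\frac{w_iw_j}{S}\|r_i-r_j\|^2=\tfrac12\mathbb E\big[\|r-r'\|^2(1-K(w+w'))\,\big|\,y\big].\tag{3}
$$

The lemma follows from $v=\frac12\mathbb E[\|r-r'\|^2|y]$. ∎

### B.2 Proof of Lemma 2

Fix $y$, put $m=n-2$, and let $F(u)=\mathbb E[(u+W_1+\dots+W_m)^{-1}]$. Thus $K=1-cF$.

**Step 1: Prove the lower bound.** Expanding the square in (2) gives

$$
V(y)=\mathbb E\left[\frac{w\|r\|^2}{w+W_1+\dots+W_{n-1}}\,\middle|\,y\right]+c\,\mathbb E\big[(r\cdot r')F(w+w')\,\big|\,y\big].
$$

The first term is at least $a$, by Jensen's inequality in the $W_i$. The second converges absolutely, because

$$
\frac{w_1w_2\|r_1\|\|r_2\|}{S}\le\frac{w_1\|r_1\|^2+w_2\|r_2\|^2}{2}.
$$

We have $F(u)=\int_0^\infty e^{-\lambda u}(\mathbb Ee^{-\lambda W_1})^m\,d\lambda$. By Fubini's theorem, the second term equals

$$
c\int_0^\infty\big\|\mathbb E[re^{-\lambda w}|y]\big\|^2\,(\mathbb Ee^{-\lambda W_1})^m\,d\lambda\;\ge\;0.
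$$

**Step 2: Re-express the mean share.** Let $W=W_1$ and $\delta=\mathbb E[(W-1)^2/(W+c)]$. A change of measure gives $b=\mathbb E[W^2/(W+c)]$. The function

$$
u\mapsto\frac{u^2-(c/n)^2(u-1)^2}{u+c}
$$

is affine, since its numerator vanishes at $u=-c$. Its value at $u=1$ is $1/n$. As $\mathbb EW=1$, we obtain

$$
b=\frac1n+\Big(\frac cn\Big)^2\delta\;\ge\;\frac1n.\tag{4}
$$

**Step 3: Bound the kernel.** For $u>0$ put $\gamma=u/(u+c)$. We claim that

$$
K(u)\le\gamma-b(1-\gamma)^3.\tag{5}
$$

If $n=2$, then $K(u)=1-1/u=\gamma-\frac1{u(u+1)}\le\gamma-(1-\gamma)^2$. This gives (5), since $b\le1$.

Suppose $n\ge3$. Let $U=u+W_2+\dots+W_m$, which is independent of $W$. Symmetry gives the first equality below. Subtracting $m\,\mathbb E[(1-W)/(U+1)]=0$ gives the second:

$$
(u+m)F(u)-1=m\,\mathbb E\frac{1-W}{U+W}=m\,\mathbb E\frac{(W-1)^2}{(U+W)(U+1)}.
$$

The last integrand is convex in $U$, and $\mathbb EU=u+m-1$. Jensen's inequality yields

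$$
F(u)\ge\frac1{u+m}+\frac m{(u+m)^2}\,\mathbb E\frac{(W-1)^2}{u+m-1+W}.
$$

Next, $u+m\le u+c$ and $u+m-1+W\le(u+c)(W+c)/c$. Therefore

$$
cF(u)\ge\frac c{u+m}+\frac mc\,\delta\,(1-\gamma)^3.
$$

The first term satisfies

$$
\frac c{u+m}=1-\gamma+\frac c{(u+c)(u+m)}\ge1-\gamma+\frac{(1-\gamma)^3}{n}.
$$

Also $m/c\ge(c/n)^2$, since $mn^2-c^3=n^2-3n+1>0$. With (4), these estimates give $cF(u)\ge1-\gamma+b(1-\gamma)^3$, which is (5).

**Step 4: Average over the pair.** Take $u=w+w'$, so that $\gamma\le\beta+\beta'$. Using $(1-\gamma)^3\ge\max\{0,1-3\gamma\}$ in (5),

$$
K(w+w')\le\min\{\,\beta+\beta',\;(1+3b)(\beta+\beta')-b\,\}.
$$

Since $r'$ is centered and independent of $x$ given $y$,

$$
\tfrac12\mathbb E\big[(\beta+\beta')\|r-r'\|^2\,\big|\,y\big]=\mathbb E\big[\beta\|r-r'\|^2\,\big|\,y\big]=a+bv.\tag{6}
$$

Lemma 1 now gives $V(y)\le a+bv$, and also

$$
V(y)\le(1+3b)(a+bv)-bv=a+3ab+3b^2v.\qquad∎
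$$

### B.3 Proof of Lemma 3

Let $s=(x-y)/\sigma^2$ be the conditional score and $\bar s=\mathbb E[s|y]=\nabla\log p_t(y)$, so that $r=s-\bar s$. Differentiation gives $\nabla\mathbb E[x|y]=\operatorname{Cov}(x|y)/\sigma^2$. Consequently

$$
\nabla w=wr,\qquad\operatorname{div}r=-v,\qquad\operatorname{div}s=-d/\sigma^2.
$$

**Step 1: Integrate by parts.** Let $\Phi(x,y)$ be a vector field that is $C^1$ in $y$, with $\|\Phi\|$, $\operatorname{div}\Phi$ and $s\cdot\Phi$ integrable. Then

$$
\mathbb E[\operatorname{div}\Phi+s\cdot\Phi]=0.\tag{7}
$$

To see this, multiply $\Phi$ by $\chi(y/R)$, where $\chi$ is smooth, compactly supported and equal to one near the origin. Integrate by parts for fixed $x$, and then average over $x$. The term containing $\nabla\chi$ is $O(\mathbb E\|\Phi\|/R)$, and the other terms converge by dominated convergence as $R\to\infty$.

Take $\Phi=\psi(w)r$. The conditions hold because $r,s\in L^2$ and $v\in L^1$. We obtain

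$$
\mathbb E[\psi(w)\,s\cdot r]=\mathbb E[\psi(w)v]-\mathbb E\big[w\psi'(w)\|r\|^2\big].\tag{8}
$$

**Step 2: Use the Gaussian form of the weight.** We have

$$
2s\cdot r=\|r\|^2+\|s\|^2-\|\bar s\|^2,\qquad\mathbb E\big[\|s\|^2\,\big|\,y\big]=\|\bar s\|^2+v.
$$

Moreover, $\log w+\sigma^2\|s\|^2/2$ depends only on $y$. It follows that

$$
2s\cdot r=\|r\|^2+v-\frac2{\sigma^2}\big(\log w-\mathbb E[\log w|y]\big).
$$

In particular, the centered logarithm is integrable. Multiplying by $\psi(w)$, taking expectations and substituting (8) proves the identity. The covariance is nonnegative because $\psi$ and $\log$ are both nondecreasing. ∎

### B.4 Proof of Theorem 1

Averaging the lower bound in Lemma 2 gives $V_{\rm STF}\ge A_1$.

For the upper bounds, note that $w\,d\beta/dw=\beta(1-\beta)\le\beta$. Lemma 3 with $\psi=\beta$ and with $\psi=\beta^2$ gives

$$
\mathbb E[bv]=\mathbb E[\beta v]\le3A_1,\qquad\mathbb E[b^2v]\le\mathbb E[\beta^2v]\le5A_2.\tag{9}
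$$

By the Cauchy–Schwarz inequality,

$$
\mathbb E[ab]=\mathbb E\big[b\beta\|r\|^2\big]\le\sqrt{\mathbb E[b^2v]\,A_2}\le\sqrt5\,A_2.
$$

Averaging the upper bounds in Lemma 2 now yields $V_{\rm STF}\le4A_1$ and $V_{\rm STF}\le A_1+(15+3\sqrt5)A_2$. Finally, $15+3\sqrt5<22$. ∎

### B.5 Proof of Theorem 2

**Part 1.** As $n\to\infty$, $c\beta$ increases to $w$, so $cA_1\to M_1$. This settles the case $M_1=\infty$. If $M_1<\infty$, then $c\beta^2\le w$ and $c\beta^2\to0$, so $cA_2\to0$ by dominated convergence. Apply Theorem 1.

**Part 2.** Insert $w/c-w^2/c^2\le\beta\le w/c$ into Theorem 1.

**Part 3.** Let $H(u)=\mathbb E[\|r\|^2\mathbf 1_{w>u}]$. Since $\frac12\mathbf 1_{w>c}\le\beta\le\min\{1,w/c\}$, Theorem 1 gives

$$
\tfrac12H(c)\le V_{\rm STF}\le\frac4c\int_0^cH(u)\,du.
$$

Both implications follow, as $H$ is bounded and nonincreasing.

**Part 4.** Rescale so that $\sigma=1$. We may assume $w\in L^2$. Since $r,s\in L^4$ and $v\in L^2$, equation (7) applies to $\Phi=(w-1)\bar s$. Using $\mathbb E[r\cdot\bar s]=0$ and $(s+r)\cdot\bar s=\|s\|^2-\|r\|^2$, it becomes

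$$
M_1-V_{\rm DSM}=\mathbb E\big[(w-1)(v+\|s\|^2-d)\big].
$$

Put $q=\mathbb E[w-1|y]=\mathbb E(W_1-1)^2\ge0$ and $z=\mathbb E[\|s\|^2|y]\ge v$. Given $y$, the weight $w$ is decreasing in $\|s\|^2$, so $\mathbb E[(w-1)\|s\|^2|y]\le qz$. Hence

$$
M_1-V_{\rm DSM}\le\mathbb E[q(2z-d)].
$$

The variable $\|s\|^2$ is $\chi^2_d$, so $\mathbb Ez=d$ and $\operatorname{Var}z\le2d$. Thus $\mathbb E(2z-d)^2\le d^2+8d$. Since $\mathbb Eq^2\le\mathbb E(w-1)^2$, the Cauchy–Schwarz inequality finishes the proof. ∎

### B.6 Proof of Theorem 3

By (4) and (9),

$$
V_{\rm DSM}/n\le\mathbb E[bv]\le3A_1\le3V_{\rm STF}.
$$

For the upper bound, Lemma 2 and (6) give

$$
V_{\rm STF}\le\sigma^{-4}\,\mathbb E\big[\beta\|x-x'\|^2\big].\tag{10}
$$

Define

$$
G=n\beta,\qquad L=(ww')^{-1/2}\exp\frac{\|x-x'\|^2}{8\sigma^2}.
$$

The law of $(x,x',y)$ is $ww'\,p_0(dx)\,p_0(dx')\,p_t(y)\,dy$. The Gaussian identity

$$
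\int\sqrt{p_{t|0}(y|x)\,p_{t|0}(y|x')}\,dy=e^{-\|x-x'\|^2/(8\sigma^2)}
$$

therefore shows that $\mathbb EL=1$. From $\log(L/G)\le L/G-1$ we get

$$
\frac{G\|x-x'\|^2}{8\sigma^2}\le\frac G2(\log w+\log w')+G\log G+L-G.\tag{11}
$$

We bound the conditional expectation of the right side. The quantity $\mathbb E[\log w|y]$ is a relative entropy, and $G$ is increasing in $w$. Hence

$$
0\le\mathbb E[G\log w'|y]=\mathbb E[G|y]\,\mathbb E[\log w|y]\le\mathbb E[G\log w|y].
$$

The arithmetic–geometric mean inequality gives $(w+c)/n\ge w^{1/n}$, so $\log G\le(c/n)\log w$. Together with the previous display, this gives $\mathbb E[G\log G|y]\le\mathbb E[G\log w|y]$. Finally, $\mathbb E[G|y]=nb\ge1$.

The right side of (11) thus has conditional expectation at most $2\mathbb E[G\log w|y]+\mathbb E[L|y]-1$. Since $G\log w$ is bounded below, we may average over $y$ and obtain

$$
\mathbb E\big[\beta\|x-x'\|^2\big]\le16\sigma^2\,\mathbb E[\beta\log w].
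$$

Combine this with (10). ∎

## C Details for the examples

### C.1 Proof of Proposition 1

Rescale so that $\sigma=1$, center the data, and diagonalize $\Sigma$. Coordinates with $\lambda_j=0$ contribute nothing.

**Step 1: Find the joint law of weight and residual.** Consider one coordinate and put $\kappa=\sqrt{1-\rho^2}$. We can write $y=\eta/\kappa$ and $r=\rho\zeta$, where $\eta,\zeta$ are independent standard normals. Then $y-x=\kappa\eta-\rho\zeta$. This coordinate contributes to $\log w$ the amount

$$
-\log\kappa+\frac{\eta^2-(\kappa\eta-\rho\zeta)^2}{2}=-\log\kappa+\frac\rho2\big(\rho\eta^2+2\kappa\eta\zeta-\rho\zeta^2\big).
$$

The quadratic form in parentheses has eigenvalues $\pm1$. An orthogonal change of variables turns it into $P^2-Q^2$, with

$$
\zeta=\sqrt{\tfrac{1-\rho}2}\,P+\sqrt{\tfrac{1+\rho}2}\,Q.
$$

Summing over coordinates gives the stated law of $\log w$. We also see that $v=\sum_j\rho_j^2=V_{\rm DSM}$ is constant.

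**Step 2: Weight by the squared residual.** Size-biasing a $\chi_1^2$ variable gives a $\chi_3^2$ variable. Equivalently, it adds $2\mathcal E$, where $\mathcal E$ is an independent standard exponential. The cross term in $\zeta^2$ vanishes by symmetry. Thus, for bounded measurable $g$, and by monotone convergence for nonnegative $g$,

$$
\mathbb E\big[g(w)\|r\|^2\big]=\sum_j\rho_j^2\,\mathbb E\,g(w\xi_j).\tag{12}
$$

Here $\xi_j$ is independent of $w$. It equals $e^{\rho_j\mathcal E}$ with probability $(1-\rho_j)/2$, and $e^{-\rho_j\mathcal E}$ otherwise. Direct integration gives

$$
\mathbb E\xi_j=1,\qquad\mathbb E\min\{1,\xi_j\}=1-\rho_j/2,\qquad\mathbb E(\log\xi_j)^2=2\rho_j^2.
$$

**Step 3: Apply the general bounds.** The function $\beta$ is concave and satisfies $\beta(w\xi)\ge\min\{1,\xi\}\beta(w)$. So (12) gives

$$
\tfrac12V_{\rm DSM}\,\mathbb E\beta\le A_1\le V_{\rm DSM}\,\mathbb E\beta.
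$$

Since $v$ is constant, Lemma 2 gives $A_1\le V_{\rm STF}\le A_1+V_{\rm DSM}\mathbb E\beta$. This proves the two-sided bound. Taking $g(w)=w$ in (12) gives $M_1=V_{\rm DSM}\mathbb Ew=V_{\rm DSM}e^{2I_t}$, and Theorem 2 gives the limit.

Finally, $\sum_j\rho_j^2\le2I_t$. Hence both $\log w-I_t$ and $\log(w\xi_j)-I_t$ have second moment at most $6I_t$. Each exceeds $|h|/2$ in absolute value with probability at most $24I_t/h^2$.

If $h>0$, then $\beta(u)\le u/c$ gives $\mathbb E\beta\le\epsilon$. If $h<0$, then $1-\beta(u)\le c/u$ gives $\mathbb E\beta(w\xi_j)\ge1-\epsilon$ for every $j$. By (12), $A_1\ge(1-\epsilon)V_{\rm DSM}$. ∎

### C.2 Proof of Proposition 2

Let $p_0=(1-\varepsilon)\delta_0+\varepsilon\delta_R$, with $R>0$ and $0<\varepsilon<1$. Let $\theta=\theta(y)$ be the posterior probability of $R$. Then

$$
v=R^2\theta(1-\theta),\qquad\frac av=(1-\theta)\,\beta\Big(\frac\theta\varepsilon\Big)+\theta\,\beta\Big(\frac{1-\theta}{1-\varepsilon}\Big).
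$$

**Step 1: Show that no pointwise bound holds.** As $y\to\infty$, we have $\theta\to1$ and $a/v\to0$. The event that the whole batch lies at $0$ gives

$$
V(y)\ge(1-\theta)(1-\varepsilon)^{n-1}R^2\theta^2=v\,\theta(1-\varepsilon)^{n-1}.
$$

Therefore $V(y)/a(y)\to\infty$.

**Step 2: Separate the modes.** Let $\phi$ be the standard normal density. We have

$$
\sqrt{\theta(1-\theta)}\,p_t(y)=\sqrt{\varepsilon(1-\varepsilon)}\,e^{-R^2/8}\phi(y-R/2),\qquad\operatorname{logit}\theta=\operatorname{logit}\varepsilon+R(y-R/2).
$$

Change variables using $dy=d\theta/(R\theta(1-\theta))$. For bounded $g$, dominated convergence gives

$$
\lim_{R\to\infty}\frac{\mathbb E[g(\theta)v]}{\pi\phi(0)Re^{-R^2/8}}=\sqrt{\varepsilon(1-\varepsilon)}\;\mathbb Eg(\Theta),\tag{13}
$$

where $\Theta$ has the arcsine density $1/(\pi\sqrt{\theta(1-\theta)})$ on $(0,1)$.

Integrating the middle expression of (3) against $p_t$ shows that $V_{\rm DSM}-V_{\rm STF}$ is the expected DSM variance of the batch's empirical distribution. That distribution puts mass $\hat\varepsilon$ at $R$, where $n\hat\varepsilon\sim\operatorname{Bin}(n,\varepsilon)$. Its DSM variance is zero when $\hat\varepsilon\in\{0,1\}$. Applying (13) to the finitely many other values, we find as $R\to\infty$ that

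$$
\frac{V_{\rm STF}}{V_{\rm DSM}}\to1-\frac{\mathbb E\sqrt{\hat\varepsilon(1-\hat\varepsilon)}}{\sqrt{\varepsilon(1-\varepsilon)}},\qquad\frac{A_1}{V_{\rm DSM}}\to J(c\varepsilon)+J(c(1-\varepsilon)).\tag{14}
$$

Here, using $\mathbb E(\Theta+\lambda)^{-1}=(\lambda(1+\lambda))^{-1/2}$,

$$
J(\lambda)=\mathbb E\frac{\Theta(1-\Theta)}{\Theta+\lambda}=\frac12+\lambda-\sqrt{\lambda(1+\lambda)}.
$$

**Step 3: Choose the masses.** Take $\varepsilon=1/(2n)$ in (14) and let $n\to\infty$. Then $n\hat\varepsilon$ converges in law to $N\sim\operatorname{Poisson}(1/2)$, with bounded second moments. The ratio of the two limits in (14) tends to

$$
\frac{1-\sqrt2\,\mathbb E\sqrt N}{1-\sqrt3/2}>2.86,
$$

because $\mathbb E\sqrt N=e^{-1/2}\sum_{k\ge1}\sqrt k\,2^{-k}/k!<0.436$.

Finally, take $\varepsilon=1/2$ and put $\tau=2\hat\varepsilon-1$. The first limit in (14) is

$$
\mathbb E\big[1-\sqrt{1-\tau^2}\big]\le\tfrac12\mathbb E\tau^2+\tfrac12\mathbb E\tau^4\le\frac1{2n}+\frac3{2n^2}.
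$$

Multiplying by $n$ and letting $n\to\infty$ proves the bound on the infimum. ∎
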